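# The Dimension Needed to Preserve a Network of Partial Correlations

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear projection of the conditioning variables is target-preserving when adjusting for it gives the same partial correlation as adjusting for all of them. We ask how many projected variables are needed to preserve several partial correlations at once, with no alignment among the regressions. For $k$ Gaussian responses, $p\ge 2k$ covariates, and target pairs forming any graph, we determine the exact worst-case dimension over all regression coefficients. It is the largest number of positive eigenvalues in an explicit linear space of matrices built from the targets. Smooth nonlinear reductions do no better in the worst case. If no target is zero, the dimension is $k$ minus the number of connected components. If all targets are zero, it is $k$ minus the inertia bound of spectral graph theory. For graphs of girth $g$, we prove that this last dimension is within a factor $1+O(1/\log g)$ of the matching number. As a consequence, the inertia bound can exceed the independence number by $(1/2-o(1))k$. The constant $1/2$ is optimal and improves the constant $1/4$ of Kwan and Wigderson.

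## 1 Introduction

A dependence network records the association between many pairs of variables after adjustment for a common set of covariates. When the covariates are numerous, it is attractive to replace them with a few linear scores. The scores should leave the associations of interest unchanged.

Lin, Zhou, Shi, and Sun (2026) formalize this requirement for one Gaussian partial correlation and call the resulting projections *target-preserving*. They show that one score suffices when the two regression vectors are proportional, a condition they call rank-one alignment. They also observe that the two regression functions together always suffice. With $k$ responses, the same observation gives $k$ scores. This leaves a basic question: given a network of target pairs, how many scores are needed when nothing is assumed about the regressions?

Earlier work treats special cases. For one pair, retaining either regression function preserves the partial covariance, as with propensity and prognostic scores (Rosenbaum and Rubin, 1983; Hansen, 2008). It is enough that the discarded parts of the two regressions be uncorrelated. D'Amour and Franks (2021) and Clivio et al. (2026) describe the Gaussian linear scores with this property, and Thams and Lundborg (2026) use the condition for conditional independence testing. When every pair is a target and every target is zero, the problem is minimum-rank factor analysis, whose worst case is $k-1$ (Guttman, 1958; see also Shapiro, 1982). We know of no earlier answer for general networks or for several nonzero correlations, where the constraints are nonlinear.

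We give the exact worst-case dimension for every graph and all target values, provided $p\ge2k$. The proof rests on an identity that makes the correlation constraints linear after a diagonal rescaling. A fixed-point argument then selects the rescaling and the projection together. The worst case occurs on an open set of regression coefficients, and smooth nonlinear scores cannot improve on it.

Zero and nonzero targets behave very differently. A connected network of nonzero targets can require $k-1$ scores, whatever its shape. For zero targets, the answer is $k$ minus the inertia bound on the independence number (Cvetković, 1971), optimized over edge weights. That bound therefore has an exact statistical meaning: it counts the scores that can always be saved.

The inertia bound need not equal the independence number (Sinkovic, 2018). The largest additive gap we know of is due to Kwan and Wigderson (2024), who construct graphs with independence number at most $4k^{3/4}$ and inertia bound at least $k/4$. We determine the bound asymptotically for graphs of large girth and for sparse random graphs. This raises the additive gap to the optimal $(1/2-o(1))k$. For zero targets, a joint projection can thus nearly halve the number of scores used by the rule that retains one regression from each pair.

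Section 2 sets out the model. Section 3 states the dimension formula, evaluates it, and derives consequences for testing. Section 4 works through examples, and Section 5 discusses limitations. The appendices contain the proofs.

## 2 Model setup and simultaneous target preservation

### 2.1 Model setup and the target network

Let $(Y,Z)\in\mathbb R^k\times\mathbb R^p$ be centered Gaussian with positive-definite covariance $\Sigma$. Define

$$
B=\Sigma_{ZZ}^{-1}\Sigma_{ZY}=(\beta_1,\dots,\beta_k),\qquad
G=B^\top\Sigma_{ZZ}B,\qquad
S=\Sigma_{YY}-G .
$$

Thus $G\succeq0$ is the explained covariance and $S\succ0$ is the residual covariance. The parameters $S$, $B$ and $\Sigma_{ZZ}$ can be chosen independently. For $M\succ0$, write $\operatorname{cor}_{ij}(M)=M_{ij}/\sqrt{M_{ii}M_{jj}}$.

Let $H$ be a simple graph on $\{1,\dots,k\}$ with nonempty edge set $E$. The targets are

$$
\rho_{ij}=\operatorname{cor}_{ij}(S),\qquad ij\in E .
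$$

An edge marks a pair of interest, and its partial correlation may be zero.

We write $\nu(H)$ for the largest number of disjoint edges, $\tau(H)$ for the smallest number of vertices meeting every edge, and $\alpha(H)=k-\tau(H)$ for the independence number. The girth is the length of a shortest cycle. For a symmetric matrix $A$, let $n_+(A)$ be its number of positive eigenvalues. This is also the largest dimension of a subspace on which $A$ is positive definite.

### 2.2 Target-preserving projections and attainable covariances

For a full-column-rank matrix $P\in\mathbb R^{p\times t}$, put

$$
M(P)=\operatorname{cov}(Y\mid P^\top Z),\qquad
\rho_{ij}(P)=\operatorname{cor}_{ij}\{M(P)\}.
$$

We allow $t=0$, meaning no adjustment. The following definition extends that of Lin et al. (2026) from one pair to a network.

**Definition 1.** The projection $P$ is *target-preserving for $H$* if $\rho_{ij}(P)=\rho_{ij}$ for every $ij\in E$. The smallest dimension of such a projection is denoted by $t^*(H,\Sigma)$.

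**Lemma 2.** *Every projection of dimension $t$ has $M(P)=S+N$, where*

$$
0\preceq N\preceq G,\qquad \operatorname{rank}(G-N)\le t .
$$

*Conversely, if $p\ge2k$, every $N$ with $0\preceq N\preceq G$ arises from a projection of dimension $\operatorname{rank}(G-N)$.*

The matrix $N$ is the covariance of the discarded parts of the regressions. The condition $p\ge2k$ lets a score include directions unrelated to the responses, so that a regression component can be retained only in part.

For a measurable reduction $\psi:\mathbb R^p\to\mathbb R^t$, we define target preservation in the same way, using the residual covariance

$$
M(\psi)=\operatorname{cov}\bigl[Y-\mathbb E\{Y\mid\psi(Z)\}\bigr].
$$

## 3 Dimension and inference under simultaneous reduction

### 3.1 The exact worst-case dimension

For each edge, define the symmetric matrix

$$
L_{ij}=\rho_{ij}\,(e_ie_i^\top+e_je_j^\top)-e_ie_j^\top-e_je_i^\top ,
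$$

where $e_1,\dots,e_k$ are the coordinate vectors. Set

$$
\iota(H,S)=\max_{w\in\mathbb R^E}\;n_+\Bigl(\sum_{ij\in E}w_{ij}L_{ij}\Bigr).
\tag{1}
$$

This integer depends on $S$ only through the targets.

**Theorem 3 (Worst-case dimension).** *Let $p\ge2k$. Fix $H$, $S\succ0$ and $\Sigma_{ZZ}\succ0$, and write $\iota=\iota(H,S)$. Then*

$$
\max_{B\in\mathbb R^{p\times k}}t^*(H,\Sigma)=\iota .
$$

*Moreover, there is a maximizer $B_0$ with the following properties.*

1. *At $B_0$, every target-preserving measurable map $\psi:\mathbb R^p\to\mathbb R^t$ that is continuously differentiable on some nonempty open set has $t\ge\iota$.*
2. *There is a $\delta>0$ such that, for all $B$ in a neighborhood of $B_0$, every linear projection of dimension below $\iota$ satisfies $\max_{ij\in E}|\rho_{ij}(P)-\rho_{ij}|\ge\delta$.*

The regularity condition in the first statement covers smooth and piecewise linear scores. Some condition is necessary, because a measurable scalar can encode all of $Z$. By the second statement, the worst case also occurs in models whose $k$ regression vectors are linearly independent.

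In a Gaussian graphical model, each pair is also adjusted for the remaining responses. The targets are then $-\operatorname{cor}_{ij}(S^{-1})$, and their projected versions are $-\operatorname{cor}_{ij}\{M(P)^{-1}\}$.

**Corollary 4.** *Under the conditions of Theorem 3, the worst-case dimension of a linear projection preserving these targets on $E$ is $\iota(H,S^{-1})$.*

### 3.2 Zero and nonzero targets

Call the connected components formed by the edges with $\rho_{ij}\ne0$ *blocks*, counting isolated vertices as blocks. Let $c$ be their number. Let $Q$ be the simple graph on the blocks in which two distinct blocks are adjacent when an edge of $H$ joins them.

When all targets are zero, the matrices in (1) are the real weighted adjacency matrices of $H$. We then write $\iota_0(H)$ for $\iota(H,S)$. The number $k-\iota_0(H)$ is the optimized inertia bound on $\alpha(H)$.

**Theorem 5.** *For every $H$ and $S\succ0$,*

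$$
k-c+\nu(Q)\;\le\;\iota(H,S)\;\le\;k-c+\tau(Q),
\tag{2}
$$

*and the bounds agree when $Q$ is bipartite. The two pure cases are as follows.*

1. *If no target is zero, $\iota(H,S)$ is $k$ minus the number of connected components of $H$.*
2. *If all targets are zero, then $\nu(H)\le\iota_0(H)\le\tau(H)$. The upper bound is attained when $H$ is a perfect graph.*

The bound $\tau(H)$ has a direct interpretation. Retaining the regressions of the responses in a vertex cover preserves the partial covariance on every edge. We call this the *cover rule*. It need not preserve nonzero correlations, because it inflates the residual variances of the other responses.

### 3.3 Reduction-based testing on a network

For testing the hypotheses $\rho_{ij}=0$, it is enough to preserve the partial covariances. This can be done in dimension $\iota_0(H)$ without knowing which hypotheses are true. Consider the semidefinite program

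$$
\text{maximize }\operatorname{tr}N
\quad\text{subject to}\quad
0\preceq N\preceq G,\qquad N_{ij}=0\ \ (ij\in E).
\tag{3}
$$

For the complete graph, this is minimum-trace factor analysis (Shapiro, 1982).

Let $r_{ij}(P)$ be the sample partial correlation given $P^\top Z$, computed with an intercept from $n>t+2$ independent observations. Define

$$
F_{ij}(P)=(n-t-2)\,\frac{r_{ij}^2(P)}{1-r_{ij}^2(P)} .
$$

**Proposition 6 (Oracle testing).** *Let $p\ge2k$, let $N$ be any solution of (3), and let $P$ realize $N$ as in Lemma 2. Then $P$ has dimension $t\le\iota_0(H)$, and $M_{ij}(P)=S_{ij}$ on $E$. Hence $\rho_{ij}(P)$ has the sign of $\rho_{ij}$ on every edge, and*

$$
F_{ij}(P)\sim F_{1,n-t-2}\qquad\text{whenever }ij\in E\text{ and }\rho_{ij}=0 .
$$

*There are models in which no projection of dimension below $\iota_0(H)$ gives this calibration.*

We next determine how much this construction can save over the cover rule. On graphs without short cycles, the lower bound in Theorem 5 is asymptotically exact.

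**Theorem 7 (Large girth).** *There is an absolute constant $C$ such that every graph of girth at least $g\ge3$ satisfies*

$$
\nu(H)\le\iota_0(H)\le\Bigl(1+\frac{C}{\log g}\Bigr)\nu(H).
$$

No bound on the degrees is assumed. The proof builds on the method of Kwan and Wigderson (2024), who rescale the matrix and use spectral moments up to order four. Higher moments alone do not give the result, since they cannot determine the signs of many eigenvalues close to zero. We exclude such an accumulation using the matching polynomial and the van der Waerden permanent inequality.

**Corollary 8 (Sparse random networks).** *Fix $d>0$, and let $H_k$ contain each possible edge independently with probability $d/k$. As $k\to\infty$,*

$$
\iota_0(H_k)=\nu(H_k)+o_p(k).
$$

*Moreover, over all graphs with at least one edge,*

$$
\inf_H\frac{\iota_0(H)}{\tau(H)}=\frac12,
\qquad
\sup_H\frac{\{k-\iota_0(H)\}-\alpha(H)}{k}=\frac12 .
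\tag{4}
$$

The first identity says that the worst-case dimension can approach half that of the cover rule, and cannot fall below half. The second gives the largest possible additive error of the inertia bound, as a fraction of the number of vertices.

### 3.4 Feasible reduction

Program (3) involves population quantities. A feasible version uses independent training, calibration and evaluation samples.

Suppose the training sample provides estimates $\widehat\beta_1,\dots,\widehat\beta_k$, for example by ridge regression, and put

$$
\eta^2=\max_i\,(\widehat\beta_i-\beta_i)^\top\Sigma_{ZZ}(\widehat\beta_i-\beta_i).
$$

Using only the training sample, choose a full-column-rank $U\in\mathbb R^{p\times2k}$ whose column space contains these estimates. Let $\Gamma$ be the covariance of $(Y,U^\top Z)$ given $U$. Let $\widehat\Gamma$ be its sample version from $n_c>3k$ calibration observations. Apply Proposition 6 to the model with covariance $\widehat\Gamma$, obtaining $P_0$, and set $\widehat P=UP_0$.

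**Proposition 9.** *Let $p\ge2k$ and $\varepsilon=\|\Gamma^{-1/2}\widehat\Gamma\,\Gamma^{-1/2}-I\|_{\rm op}$. Almost surely, $\widehat P$ has dimension at most $\iota_0(H)$ and*

$$
\max_{ij\in E}|M_{ij}(\widehat P)-S_{ij}|
\le\eta^2+2\varepsilon\max_i\operatorname{var}(Y_i).
\tag{5}
$$

*Suppose also that $k$ is fixed, the $\operatorname{var}(Y_i)$ are bounded, and the $S_{ii}$ are bounded away from zero. If the evaluation size $n\to\infty$ satisfies $\sqrt n\,\eta^2=o_p(1)$ and $n/n_c\to0$, then the projected $F$-test of each true null on $E$ has rejection probability tending to its nominal level.*

The condition on $\eta$ is the same quarter-rate requirement as in Lin et al. (2026). Compression adds a first-order calibration error, which is why the calibration sample is taken larger than the evaluation sample.

## 4 Worked examples

**Example 1: One pair without alignment.** For a single edge, Theorem 5 gives $\iota=1$. One score therefore always suffices, and it can be written explicitly.

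Let $\lambda_1\ge\lambda_2$ be the eigenvalues of $S^{-1}G$. If they are equal, no adjustment is needed. Otherwise, choose $u$ with $Gu=\lambda_1Su$ and $u^\top Su=1$. Choose $\zeta$ so that $\zeta^\top Z$ has unit variance and is uncorrelated with $Y$. Then

$$
P=Bu+\sqrt{\frac{\lambda_1\lambda_2}{\lambda_1-\lambda_2}}\;\zeta
$$

explains the covariance $(\lambda_1-\lambda_2)Suu^\top S=G-\lambda_2S$. Thus $M(P)=(1+\lambda_2)S$, which has the same correlation as $S$. Under rank-one alignment, $\lambda_2=0$ and $P$ is the direction of Lin et al. (2026).

**Example 2: Standard networks.** Theorems 5 and 7 give the following worst-case dimensions.

| Target graph on $k$ vertices | No target zero | All targets zero | Cover rule $\tau(H)$ |
|---|---|---|---|
| Disjoint pairs | $k/2$ | $k/2$ | $k/2$ |
| Star | $k-1$ | $1$ | $1$ |
| Path | $k-1$ | $\lfloor k/2\rfloor$ | $\lfloor k/2\rfloor$ |
| Complete bipartite, sides $a$ and $b$ | $k-1$ | $\min(a,b)$ | $\min(a,b)$ |
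| Complete | $k-1$ | $k-1$ | $k-1$ |
| Connected, girth $\to\infty$, $\alpha=o(k)$ | $k-1$ | $k/2+o(k)$ | $k-o(k)$ |

**Example 3: Dependence on the target values.** With both zero and nonzero targets, the zero pattern need not determine the answer. Let $H$ be the five-cycle, with $\rho_{12}$ and $\rho_{23}$ nonzero and $\rho_{34}=\rho_{45}=\rho_{51}=0$. Then

$$
\iota(H,S)=
\begin{cases}
3,&\rho_{12}^2+\rho_{23}^2\le1,\\
4,&\rho_{12}^2+\rho_{23}^2>1.
\end{cases}
$$

Indeed, $Q$ is a triangle, so (2) gives $3\le\iota\le4$. A matrix $A$ in (1) with four positive eigenvalues must have $A_{45}\ne0$, since otherwise its quadratic form vanishes on a plane. Its block on $\{4,5\}$ then has one eigenvalue of each sign. With $a=w_{12}\rho_{12}$ and $b=w_{23}\rho_{23}$, the Schur complement of that block is

$$
\begin{pmatrix}
a&-a/\rho_{12}&x\\
-a/\rho_{12}&a+b&-b/\rho_{23}\\
x&-b/\rho_{23}&b
\end{pmatrix},
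$$

where $x=-A_{15}A_{34}/A_{45}$ can take any value. This matrix is positive definite for some $x$ exactly when its two consecutive $2\times2$ principal blocks are; for sufficiency, take $x=A_{12}A_{23}/A_{22}$. The conditions are

$$
a,b>0,\qquad \rho_{12}^2(a+b)>a,\qquad \rho_{23}^2(a+b)>b .
$$

They can be met exactly when $\rho_{12}^2+\rho_{23}^2>1$.

## 5 Discussion

For $p\ge2k$, formula (1) gives the number of scores that always suffices, and is sometimes necessary, to preserve a network of Gaussian partial correlations. Alignment is not needed for existence. The dimension is governed by the target graph and the target values, and testing can require far fewer scores than preserving the values themselves.

These are worst-case results, and a particular model may admit a smaller projection. The general construction uses a fixed point; we give a convex program only for preserving partial covariances. The resulting tests can lose power relative to adjustment for all $k$ regression functions, because residual variances increase. Their calibration is exact for the population projection and asymptotic for the learned one.

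We have not determined the best rate in Theorem 7. The adjacency matrix of an odd cycle of length $g$ is nonsingular, so that cycle has $\iota_0=(g+1)/2$ and $\nu=(g-1)/2$. The optimal relative error therefore lies between orders $1/g$ and $1/\log g$.

## Appendix A. Proof of the dimension formula

Rescaling the responses changes none of the correlations. We use this freely, and write $\langle A,N\rangle=\operatorname{tr}(AN)$.

**Proof of Lemma 2.** After an invertible transformation of $Z$, assume $\Sigma_{ZZ}=I$. If $\Pi$ is the orthogonal projector onto $\operatorname{col}(P)$, then

$$
M(P)=S+B^\top(I-\Pi)B .
$$

This proves the first assertion.

Conversely, let $t=\operatorname{rank}(G-N)$ and write $G-N=T^\top T$ with $T\in\mathbb R^{t\times k}$. Stack $T$, $N^{1/2}$ and $p-t-k$ zero rows to form $B'$. Since $B'^\top B'=B^\top B$, there is an orthogonal matrix $O$ with $B=OB'$. The first $t$ columns of $O$ give the required projection. ∎

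The next lemma covers both Theorem 3 and Corollary 4.

**Lemma A.1.** *Let $R\succ0$ have unit diagonal, let $\iota=\iota(H,R)$, and fix $s\in\{1,-1\}$. For $G\succeq0$ with $R+sG\succ0$, call $N$ admissible if*

$$
0\preceq N\preceq G,\qquad \operatorname{cor}_{ij}(R+sN)=R_{ij}\quad(ij\in E).
$$

1. *For every such $G$, some admissible $N$ has $\operatorname{rank}(G-N)\le\iota$.*
2. *There is such a $G$, of rank $\iota$, for which only $N=0$ is admissible.*

**Proof.** Let $\mathcal K=\{N:0\preceq N\preceq G\}$, a compact convex set, and form the $L_{ij}$ with $\rho_{ij}=R_{ij}$. For $N\in\mathcal K$, define

$$
d_i=\sqrt{1+sN_{ii}},\qquad
D_N=\operatorname{diag}(1+d_i),\qquad
h_{ij}(N)=\langle L_{ij},D_N^{-1}ND_N^{-1}\rangle .
$$

Substituting $sN_{ii}=d_i^2-1$ gives the exact identity

$$
\begin{aligned}
s\,h_{ij}(N)
&=R_{ij}\Bigl(\frac{d_i-1}{d_i+1}+\frac{d_j-1}{d_j+1}\Bigr)-\frac{2sN_{ij}}{(1+d_i)(1+d_j)}\\
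&=\frac{2d_id_j}{(1+d_i)(1+d_j)}\bigl\{R_{ij}-\operatorname{cor}_{ij}(R+sN)\bigr\}.
\end{aligned}
\tag{6}
$$

Thus $N\in\mathcal K$ is admissible exactly when all the $h_{ij}(N)$ vanish.

*Part 1.* For $\kappa>0$, define

$$
A_\kappa(N)=\kappa\sum_{ij\in E}h_{ij}(N)L_{ij},\qquad
\Phi_\kappa(N)=D_N^{-1}A_\kappa(N)D_N^{-1}-I .
$$

The map sending $N$ to the Euclidean projection of $N-\Phi_\kappa(N)$ onto $\mathcal K$ is continuous. By Brouwer's theorem it has a fixed point $N_\kappa$. The characterization of a convex projection then gives the variational inequality of Hartman and Stampacchia (1966):

$$
\langle\Phi_\kappa(N_\kappa),N'-N_\kappa\rangle\ge0
\qquad\text{for all }N'\in\mathcal K .
\tag{7}
$$

Taking $N'=0$ yields

$$
\kappa\sum_{ij\in E}h_{ij}(N_\kappa)^2\le\operatorname{tr}N_\kappa\le\operatorname{tr}G .
\tag{8}
$$

If $v\in\operatorname{col}(G-N_\kappa)$, then $N'=N_\kappa+\epsilon vv^\top$ lies in $\mathcal K$ for small $\epsilon>0$. Inequality (7) gives

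$$
(D_{N_\kappa}^{-1}v)^\top A_\kappa(N_\kappa)\,(D_{N_\kappa}^{-1}v)\ge\|v\|^2 .
$$

So a linear combination of the $L_{ij}$ is positive definite on a subspace of dimension $\operatorname{rank}(G-N_\kappa)$. This rank is therefore at most $\iota$.

Let $\kappa\to\infty$ along a sequence for which $N_\kappa$ converges. The limit is admissible by (6) and (8). It satisfies the rank bound because the matrices of rank at most $\iota$ form a closed set.

*Part 2.* Choose $A=\sum w_{ij}L_{ij}$ with $n_+(A)=\iota$. Let $V$ be the span of its eigenvectors with positive eigenvalues, and take $G=\epsilon\Pi_V$, where $\Pi_V$ is the orthogonal projector onto $V$.

As $\epsilon\to0$, we have $D_N\to2I$ uniformly over $N\in\mathcal K$. Fix $\epsilon$ so small that $R+sG\succ0$ and every $D_N^{-1}AD_N^{-1}$ is positive definite on $V$. An admissible $N$ is positive semidefinite, has range in $V$, and satisfies

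$$
\langle D_N^{-1}AD_N^{-1},N\rangle=\sum_{ij\in E}w_{ij}h_{ij}(N)=0 .
$$

Hence $N=0$. ∎

**Proof of Theorem 3.** Rescale so that $S$ has unit diagonal, and apply Lemma A.1 with $R=S$ and $s=1$. Part 1 and Lemma 2 give $t^*\le\iota$ for every $B$. Choose $B_0$ whose explained covariance is the matrix $G$ of part 2. A target-preserving projection must then have $N=0$, so its dimension is at least $\operatorname{rank}G=\iota$.

For the first additional statement, the law of total covariance gives

$$
M(\psi)=S+N,\qquad N=\mathbb E\operatorname{cov}\{B_0^\top Z\mid\psi(Z)\},\qquad 0\preceq N\preceq G .
$$

Preservation again forces $N=0$. Hence $B_0^\top z=f\{\psi(z)\}$ for some measurable $f$ and Lebesgue-almost every $z$.

Within the open set where $\psi$ is continuously differentiable, choose a point at which its derivative has maximal rank $r\le t$. The constant rank theorem provides $C^1$ coordinates $z=z(u,v)$ on a box, with $u\in\mathbb R^r$, in which $\psi$ depends only on $u$. By Fubini's theorem and continuity, $B_0^\top z(u,v)$ does not depend on $v$. Its derivative therefore has rank at most $r$. That rank equals $\operatorname{rank}B_0=\iota$, so $t\ge\iota$.

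If the second statement failed, there would be $B_l\to B_0$ and matrices $0\preceq N_l\preceq G_l$ with $\operatorname{rank}(G_l-N_l)<\iota$ and target errors tending to zero. A subsequential limit would be admissible for $G$ and satisfy $\operatorname{rank}(G-N)<\iota$. This contradicts $N=0$. ∎

**Proof of Corollary 4.** Rescale so that $R=S^{-1}$ has unit diagonal, and put $G'=S^{-1}-(S+G)^{-1}$. The map $M\mapsto N'=S^{-1}-M^{-1}$ is a bijection from $\{S\preceq M\preceq S+G\}$ onto $\{0\preceq N'\preceq G'\}$. Moreover,

$$
G'-N'=M^{-1}(S+G-M)(S+G)^{-1}
$$

has the same rank as $S+G-M$. Every $G'\succeq0$ with $R-G'\succ0$ arises from some $G\succeq0$. Now apply Lemma 2 and Lemma A.1 with $s=-1$. ∎

## Appendix B. Proofs of the combinatorial bounds and testing results

**Proof of Theorem 5.** Assume $S_{ii}=1$.

*Upper bound.* Let $A=\sum w_{ij}L_{ij}$ and let $J$ be a block. Edges leaving $J$ have zero targets and contribute nothing to $A_{JJ}$. Since $\langle L_{ij},S\rangle=0$ for every edge, we have $\langle A_{JJ},S_{JJ}\rangle=0$. Thus $A_{JJ}$ is not positive definite, and some nonzero $v_J$ supported on $J$ has $v_J^\top Av_J\le0$.

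For distinct nonadjacent blocks, $A_{JJ'}=0$. A largest independent set of $Q$ therefore gives a subspace of dimension $\alpha(Q)$ on which $A$ is negative semidefinite. Hence

$$
n_+(A)\le k-\alpha(Q)=k-c+\tau(Q).
$$

*Lower bound.* Take a maximum matching of $Q$ and represent each of its edges by an edge of $H$. Call the endpoints the roots of their blocks, and choose an arbitrary root in every unmatched block.

With $p=2k$, set $\beta_i=\beta_j$ for each matched pair of roots and $\beta_i=0$ for each unmatched root. Choose the regressions with no other linear relations. Then $\operatorname{rank}G=k-c+\nu(Q)$.

Suppose $0\preceq N\preceq G$ and $S+N$ preserves the targets. Since $\ker G\subseteq\ker N$, an unmatched root has $N_{ii}=0$. A matched pair has $N_{ii}=N_{jj}=N_{ij}$, and this value is zero because $\rho_{ij}=0$.

Now suppose $N_{ii}=0$ and $ij$ is an edge with $\rho_{ij}\ne0$. Then $N_{ij}=0$, and preservation reads

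$$
\rho_{ij}/\sqrt{1+N_{jj}}=\rho_{ij}.
$$

Thus $N_{jj}=0$. Propagating from the roots gives $N=0$. Lemma 2 and Theorem 3 now give $\iota\ge t^*\ge k-c+\nu(Q)$.

*Special cases.* König's theorem gives $\nu(Q)=\tau(Q)$ for bipartite $Q$. If no target is zero, $Q$ has no edges. If all are zero, $Q=H$ and $c=k$.

The vertices of a perfect graph can be partitioned into $\alpha(H)$ cliques (Lovász, 1972). On a clique of size $m$, the matrix $I-\mathbf 1\mathbf 1^\top$ has zero diagonal and $m-1$ positive eigenvalues. The direct sum of these matrices shows that $\iota_0(H)\ge k-\alpha(H)=\tau(H)$. ∎

**Proof of Proposition 6.** Let $V=\operatorname{col}(G-N)$, and assume $V\neq\{0\}$, since otherwise $t=0$. The set

$$
\bigl\{(\Delta_{ij})_{ij\in E}:\ \Delta\succeq0,\ \operatorname{tr}\Delta=1,\ \operatorname{col}(\Delta)\subseteq V\bigr\}
$$

is compact and convex. It excludes the origin, since otherwise some $N+\epsilon\Delta$ would be feasible in (3) with larger trace. Strict separation gives a weighted adjacency matrix that is positive definite on $V$. Thus $t=\dim V\le\iota_0(H)$. The constraints in (3) give $M_{ij}(P)=S_{ij}$.

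By classical Gaussian theory (Muirhead, 1982, Chapter 5; Lin et al., 2026), $F_{ij}(P)$ is a mixture of noncentral $F_{1,n-t-2}$ laws. Its noncentrality parameter is distributed as

$$
\chi^2_{n-t-1}\,\frac{\rho_{ij}^2(P)}{1-\rho_{ij}^2(P)} .
\tag{9}
$$

The law is therefore central exactly when $\rho_{ij}(P)=0$. This proves the calibration. Optimality follows from Theorem 3 with $S=I$. ∎

**Proof of Proposition 9.** Since $n_c>3k$, the matrix $\widehat\Gamma$ is positive definite almost surely. Proposition 6 gives the dimension bound and $\widehat M_{ij}(\widehat P)=\widehat M_{ij}(U)$ on $E$, where $\widehat M$ denotes residual covariance in the calibration sample.

Residual covariances have the variational form

$$
u^\top M(P)u=\min_b\operatorname{var}(u^\top Y-b^\top P^\top Z),
$$

and likewise in the sample. Simultaneously for all $P$ with columns in $\operatorname{col}(U)$, it follows that

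$$
(1-\varepsilon)M(P)\preceq\widehat M(P)\preceq(1+\varepsilon)M(P).
$$

Hence $|\widehat M_{ij}(P)-M_{ij}(P)|\le\varepsilon\max_l\operatorname{var}(Y_l)$. Also, $M(U)-S$ is positive semidefinite with diagonal entries at most $\eta^2$, so all its entries are at most $\eta^2$ in absolute value. The triangle inequality gives (5).

The law of $\varepsilon$ depends only on $k$ and $n_c$, and $\varepsilon=O_p(n_c^{-1/2})$ for fixed $k$. For a true null, (5) therefore gives $\sqrt n\,\rho_{ij}(\widehat P)=o_p(1)$. The noncentrality (9) is then $o_p(1)$. An $F$ law with noncentrality $\lambda$ is within total variation distance $\sqrt\lambda$ of its central version, which proves the last assertion. ∎

## Appendix C. Proofs for large girth and random networks

We use two published results.

* The matching polynomial of a graph with nonnegative edge weights has only real zeros (Heilmann and Lieb, 1972).
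* The permanent of an $r\times r$ doubly stochastic matrix is at least $r!/r^r$ (Egorychev, 1981; Falikman, 1981).

The comparison of spectral moments with the zeros of the matching polynomial is classical; see Godsil (1981). Bounding the mass near zero through a logarithmic integral is an idea of Lück (1994), and Abért et al. (2016) study such bounds for matching measures.

**Proof of Theorem 7.** The lower bound is part of Theorem 5. Since $\iota_0\le\tau\le2\nu$, it suffices to prove the upper bound for large $g$.

Choose a weighted adjacency matrix with $\iota_0=\iota_0(H)$ positive eigenvalues, and let $r$ be its rank. It has a nonsingular principal submatrix $A$ of order $r$. The Schur complement of $A$ vanishes, so $n_+(A)=\iota_0$. We work on the corresponding induced subgraph.

A nonzero term of $\det A$ covers its $r$ vertices by disjoint edges and cycles. Each cycle has length $l\ge g$ and contains at least $(l-1)/2$ disjoint edges. Therefore

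$$
r\le\frac{2g}{g-1}\,\nu(H).
\tag{10}
$$

It remains to show that $\iota_0/r\le1/2+O(1/\log g)$.

*Step 1: Rescaling.* Among nonsingular weighted adjacency matrices of this subgraph with $\iota_0$ positive eigenvalues, maximize $|\det A|/\|A\|_F^r$. A normalized maximizing sequence has a nonsingular subsequential limit, which has the same inertia. The maximum is therefore attained. Normalize a maximizer so that $\|A\|_F^2=r$.

Multiplying row $i$ and column $i$ by $e^x$ preserves inertia. The derivative of the logarithm of the objective at $x=0$ is $2-2\sum_jA_{ij}^2$, and it must vanish. Thus

$$
W=(A_{ij}^2)
$$

is doubly stochastic.

*Step 2: A symmetric comparison measure.* Consider the bipartite double cover, with weighted adjacency matrix

$$
\widetilde A=\begin{pmatrix}0&A\\A&0\end{pmatrix}.
$$

Its girth is at least $g$, because each of its cycles projects to a closed nonbacktracking walk in $H$. Give its edges the weights $W_{ij}$. For an induced subgraph $J$, the matching polynomial is

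$$
m_J(x)=\sum_{\mathcal M}(-1)^{|\mathcal M|}\,x^{|J|-2|\mathcal M|}\prod_{e\in\mathcal M}W_e ,
$$

where $\mathcal M$ ranges over the matchings of $J$. For each vertex $v$ of $J$,

$$
m_J=x\,m_{J-v}-\sum_{u\sim v}W_{uv}\,m_{J-v-u}.
$$

The weights at each vertex sum to at most one. Induction on $|J|$ therefore gives $m_J(x)\ge m_{J-v}(x)\ge1$ for $x\ge2$.

The matching polynomial $m$ of the whole cover is even and has real zeros. Its zeros are thus $\pm\theta_1,\dots,\pm\theta_r$, all in $[-2,2]$. Let $\sigma$ be their empirical distribution, and let $\mu$ be the empirical eigenvalue distribution of $A$.

We claim that

$$
\int x^j\,d\mu=\int x^j\,d\sigma\qquad(0\le j<g).
\tag{11}
$$

For odd $j<g$, both sides vanish, because $\sigma$ is symmetric and an odd closed walk contains an odd cycle. For $j<g$, only products of transpositions contribute to the coefficient of $x^{2r-j}$ in $\det(xI-\widetilde A)$. That coefficient therefore agrees with the corresponding coefficient of $m$. By Newton's identities, the zeros of the two polynomials have equal power sums of every order below $g$. The eigenvalues of $\widetilde A$ are those of $A$ and their negatives, which proves (11) for even $j$.

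*Step 3: Little mass near zero.* The coefficients of $m$ and the permanent inequality give

$$
\sum_i\theta_i^2=\sum_{i,j}W_{ij}=r,\qquad
\prod_i\theta_i^2=\operatorname{per}W\ge\frac{r!}{r^r}\ge e^{-r}.
$$

Hence $\int(x^2-1-\log x^2)\,d\sigma\le1$. The integrand is nonnegative, so

$$
\sigma([-a,a])\le\frac1{2\log(1/a)-1}\qquad(0<a<e^{-1/2}).
\tag{12}
$$

*Step 4: A polynomial majorant.* Put $\ell=\lfloor(g-3)/8\rfloor$ and $\delta=\ell^{-1/4}$, and define

$$
K(u)=\Bigl\{1-\frac{(u+\delta)^2}{9}\Bigr\}^{2\ell},\qquad
q(x)=\frac{\int_{-2}^xK(u)\,du}{\int_{-2}^0K(u)\,du}.
$$

The polynomial $q$ is nondecreasing on $\mathbb R$ and $q(0)=1$. Thus $q^2\ge\mathbf 1_{[0,\infty)}$ everywhere. The degree of $q^2$ is $8\ell+2<g$.

For $|u+\delta|\le\ell^{-1/2}$, Bernoulli's inequality gives $K(u)\ge7/9$. The denominator of $q$ is therefore at least $\ell^{-1/2}$. On $[-2,2]\setminus[-2\delta,0]$, we have $K\le e^{-2\sqrt\ell/9}$. With $\epsilon=2\sqrt\ell\,e^{-2\sqrt\ell/9}$, it follows that

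$$
0\le q\le\epsilon\ \text{ on }[-2,-2\delta],\qquad
0\le q\le1+\epsilon\ \text{ on }[-2,2].
$$

Using (11), the symmetry of $\sigma$, and (12), we obtain

$$
\frac{\iota_0}{r}\le\int q^2\,d\mu=\int q^2\,d\sigma
\le\epsilon^2+(1+\epsilon)^2\,\frac{1+\sigma([-2\delta,2\delta])}{2}
\le\frac12+O\Bigl(\frac1{\log g}\Bigr).
$$

The implied constant is absolute. Combining this with (10) proves the theorem. ∎

**Proof of Corollary 8.** We use the deletion argument of Erdős (1959). For fixed $g$, the expected number of cycles of length below $g$ in $H_k$ is at most $\sum_{l<g}d^l$. Deleting $O_p(1)$ vertices therefore leaves a graph of girth at least $g$. By eigenvalue interlacing, each deletion reduces $\iota_0$ by at most one. Theorem 7 gives

$$
0\le\iota_0(H_k)-\nu(H_k)\le\frac{Ck}{2\log g}+O_p(1).
$$

Since $g$ is arbitrary, the first assertion follows.

For $d\ge4$, put $a=2(\log d)/d$. The expected number of independent sets of size $\lceil ak\rceil$ is at most

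$$
\exp\bigl[ka\{\log(e/a)-da/2\}+O(1)\bigr]
=\exp\Bigl\{ka\log\frac{e}{2\log d}+O(1)\Bigr\}\longrightarrow0 .
$$

Thus $\tau(H_k)\ge(1-a)k$ with probability tending to one, whereas $\iota_0(H_k)\le k/2+o_p(k)$. Letting $k\to\infty$ and then $d\to\infty$ gives graphs that approach both values in (4).

Finally, every graph has $\iota_0\ge\nu\ge\tau/2$, and hence $k-\iota_0-\alpha=\tau-\iota_0\le k/2$. Neither value can therefore be improved. ∎
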